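\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Which Autocorrelations Can Frequent Mean Shifts Produce?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise constant mean with segments of length at least $L$ leaves the expectations of certain quadratic statistics unchanged, which is the basis of the shift-immune portmanteau test. We ask what such a mean can do to the remaining quadratic statistics. The answer is encoded in the closed convex cone of autocovariances of the differenced mean at lags $0,\dots,K$. For every $L\ge2$, we show that this cone is polyhedral when $K<2L$ and is not even semialgebraic when $K\ge2L$. At $K=2L$ we determine its dual exactly, and find a boundary that distinguishes rational from irrational frequencies. For each fixed $L$ above a large absolute constant and each fixed $K\ge21L$, it is undecidable whether mean shifts can bias a given quadratic statistic downward. The cone can nevertheless be approximated to any accuracy. This yields a white noise test that uses lags beyond $L$ and is asymptotically valid for jumps of any size.
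\end{abstract}

\section{Introduction}

Shifts in the mean create spurious autocorrelation, and so invalidate portmanteau tests such as that of \cite{box}. Difference-based methods avoid much of the problem when the change points are far apart relative to the lags in use \citep{tm,chan}. \cite{liu} gave an exact account of this phenomenon for the class $\Theta_L$ of piecewise constant means whose segments have length at least $L$. They showed that a Toeplitz quadratic form vanishes on $\Theta_L$ if and only if its coefficients satisfy an explicit linear system, and they built the Shift-Immune Portmanteau (SIP) test from such forms.

That characterization stops at lag $L$. The SIP test of order $m$ needs $m+2\le L$, so it is not consistent against, for example, a seasonal moving average with period longer than $L$. \cite{hao} met the same barrier in variance estimation, and noted that beyond lag $L$ the contribution of the mean is no longer determined by the sum of its squared jumps. Yet that contribution is not arbitrary. This paper asks \emph{which autocovariances a mean in $\Theta_L$ can produce}. In dual form, the question is which quadratic forms are \emph{nonnegative} on $\Theta_L$. Mean shifts can only increase the expectation of such a form, so a value that is too small is evidence of serial correlation.

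Questions of this kind are known as realizability problems, and their duality with nonnegative quadratic polynomials is standard in the theory of point processes \citep{kuna}. The closest results we know are those of \cite{wang} on stationary random fields over a finite alphabet. In two dimensions and for large alphabets, they show that the set of local marginals is not semialgebraic and that exact linear optimization over it is undecidable. In one dimension, as they recall, the set is always a polytope. Undecidability also occurs for products of matrices \citep{paterson,blondel} and for specially designed quantum spin chains \citep{bausch}. Our model leaves much less to design. It is a scalar sequence on the line, its only constraint is a minimal spacing, and the weight of a pair of jumps depends only on their distance.

Section~\ref{sec2} studies the cone $\cC_{L,K}$ of autocovariances of the differenced mean up to lag $K$. Section~\ref{sec3} builds a test on it. Proofs are given in the Appendix.

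We obtain three main results. First, there is a sharp transition at lag $2L$ for every $L\ge2$. Below it, an elementary argument shows that one inequality completes the equalities of \cite{liu}. At lag $2L$ we give an exact description by infinitely many matrix inequalities, and from that lag on no finite system of polynomial inequalities describes the cone. Second, if $L$ exceeds an absolute constant and $K\ge21L$, no algorithm decides whether a given form is nonnegative on $\Theta_L$. In this range, replacing ``$=0$'' by ``$\ge0$'' in the theorem of \cite{liu} turns a linear system into an undecidable problem. Third, we give a test that is consistent against short-range dependent alternatives whose limiting statistic falls outside the cone. Conversely, each nonzero point in the relative interior of the cone comes from an alternative against which the power of every test is nearly trivial.

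\section{Second-order effects of mean shifts}\label{sec2}

\subsection{Model descriptions}

We observe $X_i=\theta_i+\eps_i$, $1\le i\le n$, or $\bX=\btheta+\beps$. The noise is stationary with mean zero, autocovariances $\gamma_h$ and autocorrelations $\rho_h$. The mean belongs to $\Theta_L$, the set of vectors all of whose maximal constant segments have length at least $L$. Throughout, $L\ge2$, and indices of $n$-vectors are read modulo $n$. Define
\[
T_h(\bX)=\sum_{i=1}^n(X_{i+h}-X_i)^2,\qquad
G_h(\bX)=\sum_{i=1}^n(X_{i+1}-X_i)(X_{i+h+1}-X_{i+h}).
\]
Then $G_0=T_1$ and $G_h=(T_{h+1}-2T_h+T_{h-1})/2$ for $h\ge1$. Hence $G=(G_0,\dots,G_K)$ is an invertible linear transform of the statistics $(T_1,\dots,T_{K+1})$ used by \cite{liu}. As in that paper, we write $W(\btheta)=G_0(\btheta)$ and $w=W(\btheta)/(n\gamma_0)$. Our object is the set
\[
\cC_{L,K}=\text{closure of }\{n^{-1}G(\btheta):\ n\ge L,\ \btheta\in\Theta_L\}\subset\R^{K+1}.
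\]

\subsection{One-sided quadratic forms}

For $b,c\in\R^{K+1}$ let $\langle b,c\rangle=b_0c_0+2\sum_{h=1}^Kb_hc_h$, and put $b_h=0$ for $h>K$. The statistics $Q_b(\bX)=\langle b,G(\bX)\rangle$ are exactly the circulant quadratic forms $-\sum_{h=1}^{K+1}a_hT_h$, with $b_k=-\sum_{h>k}(h-k)a_h$. They satisfy
\[
\E Q_b(\bX)=\E Q_b(\beps)+Q_b(\btheta).
\]
We call $b$ \emph{one-sided} if $Q_b(\btheta)\ge0$ for all $n$ and all $\btheta\in\Theta_L$, and denote the set of one-sided vectors by $\cB_{L,K}$.

It is easier to work with the jumps than with the mean. Let $\cD_L$ be the set of finitely supported real sequences $d=(d_i)_{i\in\Z}$ whose nonzero entries are at least $L$ apart. Write
\[
c_h(d)=\sum_id_id_{i+h},\qquad c(d)=(c_0(d),\dots,c_K(d)),\qquad \Phi_b(d)=\sum_{i,j}b_{|i-j|}d_id_j .
\]

\begin{proposition}\label{prop1}
The set $\{c(d):d\in\cD_L\}$ is a convex cone with closure $\cC_{L,K}$. Consequently, $b$ is one-sided if and only if $\Phi_b\ge0$ on $\cD_L$, and $\cB_{L,K}$ and $\cC_{L,K}$ are dual cones under $\langle\cdot,\cdot\rangle$.
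\end{proposition}

Sequences with one or two jumps show that $b$ and $-b$ are both one-sided exactly when $b$ is supported on the lags $1,\dots,L-1$. This is the shift-immune class $\mathcal A_L$ of \cite{liu}, which is therefore the largest linear subspace of $\cB_{L,K}$ when $K\ge L-1$. For $K<L$ the cone $\cC_{L,K}$ is a single ray.

\subsection{Lags below $2L$}

At lags below $2L$ only consecutive jumps interact. The same observation is used for repeated copies of a fixed signal by \cite{lan}. For jumps of arbitrary sign and size it gives the following description.

\begin{theorem}\label{thm1}
For every $K$, every $c\in\cC_{L,K}$ and every set $I\subset\{1,\dots,K\}$ of at most $L$ consecutive lags,
\begin{equation}\label{window}
\sum_{h\in I}|c_h|\le c_0 .
\end{equation}
If $L\le K<2L$, then
\[
\cC_{L,K}=\Big\{c:\ c_1=\dots=c_{L-1}=0,\ \ \sum_{h=L}^K|c_h|\le c_0\Big\},
\]
and $b$ is one-sided if and only if $b_0\ge2\max_{L\le h\le K}|b_h|$.
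\end{theorem}

The inequality is stronger than positive definiteness. For $K=L+1$, the vector with $c_0=1$, $c_L=c_{L+1}=0.6$ and zeros elsewhere has a positive definite Toeplitz matrix, but no mean in $\Theta_L$ produces it.

\subsection{The transition at lag $2L$}

At lag $2L$ there is one new interaction, between the outer two of three jumps spaced exactly $L$ apart. The problem can still be solved exactly.

\begin{theorem}\label{thm2}
Let $L\ge2$, $K=2L$ and $\beta=\max_{L<h\le2L}|b_h|$. Let $B_k=(b_{L|i-j|})_{1\le i,j\le k}$, a pentadiagonal Toeplitz matrix. Then $b$ is one-sided if and only if
\begin{equation}\label{lmi}
x^\top B_kx\ \ge\ \beta\,(x_1^2+x_k^2)\qquad\text{for all }k\ge1\text{ and all }x\in\R^k .
\end{equation}
\end{theorem}

The next theorem shows that \eqref{lmi} has no finite algebraic substitute. For $0<\phi<\pi$ and $s,t>0$, let $b(\phi,s,t)$ have entries
\[
b_0=2+4\cos^2\phi+st,\qquad b_L=-4\cos\phi,\qquad b_{L+1}=1+t,\qquad b_{2L}=1,
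\]
and zeros elsewhere. Define the critical slope
\[
s^*(\phi)=\inf\{s>0:\ b(\phi,s,t)\text{ is one-sided for some }t>0\}.
\]
Recall that a set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients.

\begin{theorem}\label{thm3}
For every $L\ge2$,
\begin{equation}\label{thomae}
s^*(\phi)=\begin{cases}4\sin^2\phi/q,&\text{if }\phi/\pi=p/q\text{ in lowest terms},\\ 0,&\text{if }\phi/\pi\text{ is irrational}.\end{cases}
\end{equation}
Consequently, $\cC_{L,K}$ and $\cB_{L,K}$ are polyhedral when $K<2L$, and neither is semialgebraic when $K\ge2L$.
\end{theorem}

Up to a smooth factor, \eqref{thomae} is Thomae's function. The mean that forces the value at $\phi=\pi p/q$ consists of bursts of $q-1$ jumps of sizes $\sin\phi,\sin2\phi,\dots,\sin(q-1)\phi$, up to a common sign in each burst. Jumps within a burst are $L$ apart, and bursts are $L+1$ apart. Thus arbitrarily long patterns matter even though the lag is fixed. Projections of semialgebraic sets are semialgebraic, so for $K\ge2L$ no semidefinite program represents either cone exactly, whatever auxiliary variables it uses.

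\subsection{Undecidability at longer lags}

\begin{theorem}\label{thm4}
There is an absolute constant $L_0$ with the following property. For each fixed $L\ge L_0$ and each fixed $K\ge21L$, no algorithm decides whether a given $b\in\Z^{K+1}$ is one-sided.
\end{theorem}

The dimension is fixed in Theorem~\ref{thm4}, and only the integer coefficients vary. In the proof, the lengths of successive segments spell a word, and the jump sizes that make $\Phi_b$ small compute a product of $3\times3$ matrices along that word. The main difficulty is that $\Theta_L$ does not force the lengths to spell anything, so the form itself must penalize malformed configurations. Our $L_0$ is very large. We do not know whether the problem is decidable for small $L$ and $K\ge2L$, or for $2L\le K<21L$.

\section{A test beyond the minimal segment length}\label{sec3}

\subsection{Construction of the test statistic}

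Fix $K\ge L$, and let $\|\cdot\|$ and $\dist$ denote the Euclidean norm and distance. With all statistics evaluated at $\bX$, define
\[
\hat c=n^{-1}(G_0+2G_1,\ 0,\ G_2,\dots,G_K),\qquad
S_n=\frac{n\,\dist(\hat c,\cC_{L,K})^2}{(T_1/n)^2},
\]
where $0/0=0$. If the noise is independent and identically distributed (IID) and $n>2K+2$, then $\E\hat c=n^{-1}G(\btheta)\in\cC_{L,K}$. The SIP test of the largest admissible order examines whether $\hat c_2,\dots,\hat c_{L-1}$ are near zero. The statistic $S_n$ examines the remaining restrictions as well.

For $K<2L$ the distance is a quadratic program, by Theorem~\ref{thm1}. For larger $K$ it can be approximated by averaging over windows, a standard device also used by \cite{wang}. For $N>K$, let $\cC^N$ be the convex cone generated by the vectors $c(d)$ with $d\in\cD_L$ supported in $\{1,\dots,N\}$, and put
\[
\widetilde\cC^N=\big\{c:\ \big((1-h/N)c_h\big)_{h=0}^K\in\cC^N\big\}.
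\]
Projection onto $\widetilde\cC^N$ is a semidefinite program with one matrix variable for each admissible support. Its size is exponential in $N$.

\begin{proposition}\label{prop2}
We have $\cC^N\subset\cC_{L,K}\subset\widetilde\cC^N$, and for all $v\in\R^{K+1}$,
\[
0\le\dist(v,\cC_{L,K})-\dist(v,\widetilde\cC^N)\le\frac{K^{3/2}}{N-K}\,\|v\| .
\]
\end{proposition}

\subsection{What can be detected?}

The noise contributes to $\hat c$ through the vector $g$ with entries
\[
g_0=2(\gamma_1-\gamma_2),\qquad g_1=0,\qquad g_h=2\gamma_h-\gamma_{h-1}-\gamma_{h+1}\quad(2\le h\le K).
\]

\begin{theorem}\label{thm5}
Fix $K\ge L\ge2$ and $0<\alpha<1$, and reject when $S_n>4K/\alpha$.

(i) If the noise is IID with a fixed distribution and $0<\gamma_0<\infty$, then
\[
\limsup_{n\to\infty}\ \sup_{\btheta\in\Theta_L}P(S_n>4K/\alpha)\le\alpha .
\]

(ii) Suppose that the noise is strictly stationary and ergodic with $0<\sum_h|\gamma_h|<\infty$, and that $n^{-1}G(\btheta)\to c^\theta$. Then $\hat c\to c^\theta+g$ in probability. If $c^\theta+g\notin\cC_{L,K}$, the power tends to one.

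(iii) Let $c\ne0$ lie in the relative interior of $\cC_{L,K}$, and let $0<\kappa<1$. There is a serially correlated noise as in (ii), with $g=c$, that has the following property. For every $n\ge L$, any test that has level $\alpha$ for IID $N(0,1)$ noise and all $\btheta\in\Theta_L$ has power at most $\alpha+\kappa$ against this noise with $\btheta=0$.

Parts (i) and (ii) also hold if $S_n$ is computed from $\widetilde\cC^{N}$ with any $N=N_n\to\infty$.
\end{theorem}

The critical value comes from Markov's inequality and is conservative. We have not studied its finite-sample performance. Part (iii) concerns a particular non-Gaussian noise, so it does not exclude gains from higher moments under distributional assumptions.

As an illustration, let $L\ge3$ and $L<r<K$, and suppose that $\rho_r$ is the only nonzero autocorrelation at a positive lag. The autocorrelation estimates in every admissible SIP test then tend to zero. In contrast, $(g_{r-1},g_r,g_{r+1})=(-1,2,-1)\gamma_r$ and $g_0=0$. If both $c^\theta$ and $c^\theta+g$ satisfy \eqref{window} on these three lags, then $4|\gamma_r|\le2c^\theta_0$. Under the conditions of (ii), the new test is therefore consistent whenever
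\[
|\rho_r|>\tfrac12\lim_{n\to\infty}w .
\]
For $K<2L$ the factor $1/2$ is exactly what is needed to leave the cone for every mean. Indeed, if $2|\gamma_r|\le c_0^\theta$ and $c_h^\theta=-g_h/2$ for $h\ge1$, Theorem~\ref{thm1} places both $c^\theta$ and $c^\theta+g$ in $\cC_{L,K}$.

\section*{Appendix}

Appendix A proves Proposition~\ref{prop1} and Theorems~\ref{thm1}--\ref{thm3}. Appendix B proves Theorem~\ref{thm4}, and Appendix C proves the results of Section~\ref{sec3}.

\subsection*{Appendix A}

{\bf Proof of Proposition~\ref{prop1}}: Multiplying $d$ by $a$ multiplies $c(d)$ by $a^2$. Placing two sequences more than $K+L$ apart adds their vectors $c$. Hence the set is a convex cone.

Given $d\in\cD_L$, form the string $(0,\dots,0,d,0,\dots,0,-d,0,\dots,0)$, with more than $K+L$ zeros in each group. Its partial sums form a vector $\btheta\in\Theta_L$ that begins and ends at level zero, and $G(\btheta)=2c(d)$. Rescaling $\btheta$ shows that $c(d)\in\cC_{L,K}$.

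Conversely, let $\btheta\in\Theta_L$. The nonzero terms of the periodic sequence $\theta_{i+1}-\theta_i$ are at least $L$ apart. If $d^{(N)}$ is its restriction to $N$ periods, then $c(d^{(N)})/N\to G(\btheta)$. This identifies the closure. The remaining claims follow from $\Phi_b(d)=\langle b,c(d)\rangle$ and the bipolar theorem. \hfill$\Box$

{\bf Proof of Theorem~\ref{thm1}}: Let $d\in\cD_L$. On each side, a support point has at most one other support point at a distance in $I$. Summing $|d_id_j|\le(d_i^2+d_j^2)/2$ over these pairs gives \eqref{window}, which passes to the closure. Also $c_h(d)=0$ for $0<h<L$.

Now let $L\le h\le K<2L$. Take $N$ jumps spaced $h$ apart, either all equal to $1$ or alternating between $1$ and $-1$. Since $2h>K$, we get $c(d)/N\to e_0\pm e_h$, where $e_0,\dots,e_K$ are the coordinate vectors. These limits generate the stated cone. Finally, $\langle b,e_0\pm e_h\rangle=b_0\pm2b_h$. \hfill$\Box$

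{\bf Proof of Theorem~\ref{thm2}}: Split the support of $d\in\cD_L$ into \emph{bursts}, that is, maximal strings of points spaced exactly $L$ apart. A burst with values $x\in\R^k$ contributes $x^\top B_kx$ to $\Phi_b(d)$. Consecutive bursts are more than $L$ apart. Hence the only pairs from different bursts within distance $2L$ consist of the last point of one burst and the first point of the next. Such a pair, with values $y,y'$ and distance $h\in(L,2L]$, contributes $2b_hyy'\ge-\beta(y^2+y'^2)$. Summing shows that \eqref{lmi} is sufficient.

For necessity, choose $h\in(L,2L]$ with $|b_h|=\beta$, and fix $x\in\R^k$. Lay out $N$ bursts separated by gaps $h$, using $x$ and its reversal alternately. Choose their signs successively so that every junction contributes a nonpositive term. These terms alternate between $-2\beta x_k^2$ and $-2\beta x_1^2$. Since $B_k$ is invariant under reversal, $\Phi_b(d)/N\to x^\top B_kx-\beta(x_1^2+x_k^2)$. \hfill$\Box$

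{\bf Proof of Theorem~\ref{thm3}}: Since $L\ge2$, the lags $L$, $L+1$ and $2L$ are distinct, and $\beta=1+t$. Extend $x\in\R^k$ by zeros and put $\Delta_j=x_{j-1}-2x_j\cos\phi+x_{j+1}$. Then
\[
x^\top B_kx=\sum_{j=0}^{k+1}\Delta_j^2+st\|x\|^2,\qquad \Delta_0=x_1,\quad\Delta_{k+1}=x_k .
\]
By Theorem~\ref{thm2}, $b(\phi,s,t)$ is one-sided if and only if
\begin{equation}\label{pencil}
\sum_{j=1}^k\Delta_j^2+t\,\big(s\|x\|^2-x_1^2-x_k^2\big)\ge0\qquad\text{for all }k\ge1,\ x\in\R^k .
\end{equation}
The first sum vanishes exactly when $(x_j)_{j=0}^{k+1}$ is a multiple of $(\sin j\phi)_{j=0}^{k+1}$. As $x_{k+1}=0$, it has a nontrivial kernel exactly when $\phi=\pi p/q$ and $q$ divides $k+1$. In that case the vector $x_j=\sin j\phi$ gives
\begin{equation}\label{kernel}
s\|x\|^2-x_1^2-x_k^2=s(k+1)/2-2\sin^2\phi .
\end{equation}
Taking $k=q-1$ shows that $s^*(\phi)$ is at least the right side of \eqref{thomae}.

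Now let $s$ exceed the right side of \eqref{thomae}. We use Finsler's lemma in the following form. If a quadratic form $F$ is positive semidefinite and a quadratic form $H$ is positive on $\ker F\setminus\{0\}$, then $F+tH\ge0$ for all small $t>0$. This holds because $F$ is bounded away from zero on the compact set $\{\|x\|=1,\ H(x)\le0\}$. By \eqref{kernel}, the lemma gives \eqref{pencil} for each fixed $k$ and all small $t$.

It remains to treat all large $k$ at once. The series $\sum_j\sin^2j\phi$ diverges, so we can choose $m\ge2$ with $s\sum_{j=1}^m\sin^2j\phi>\sin^2\phi$. The kernel of $\sum_{j=1}^{m-1}\Delta_j^2$, as a form in $x_1,\dots,x_m$, is spanned by $(\sin j\phi)_{j=1}^m$. For all small $t$ the lemma therefore gives
\[
\sum_{j=1}^{m-1}\Delta_j^2+t\Big(s\sum_{j=1}^mx_j^2-x_1^2\Big)\ge0 .
\]
For $k\ge2m$, add this inequality to its mirror image in the last $m$ coordinates. The terms of \eqref{pencil} that are left over are nonnegative. Only finitely many $k<2m$ remain, so a single $t>0$ works for all $k$. This proves \eqref{thomae}.

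Suppose that $\cB_{L,K}$ is semialgebraic for some $K\ge2L$. The entries of $b(\phi,s,t)$ are polynomials in $u=\cos\phi$, $s$ and $t$. By the Tarski--Seidenberg theorem \citep{bcr}, quantification over real variables preserves semialgebraicity. Hence
\[
\{u\in(-1,1):\ \exists s>0\ \ \forall t>0,\ \ b(\arccos u,s,t)\notin\cB_{L,K}\}
\]
is a finite union of points and intervals. We have just shown that this set consists of the numbers $\cos(\pi p/q)$ with $0<p<q$. It is countably infinite, a contradiction. The dual of a semialgebraic cone is semialgebraic by the same theorem, so $\cC_{L,K}$ is not semialgebraic either. For $K<2L$, the cone $\cC_{L,K}$ is a ray or is given by Theorem~\ref{thm1}, so it and its dual are polyhedral. \hfill$\Box$

\subsection*{Appendix B}

{\bf Proof of Theorem~\ref{thm4}}: An instance of Post's correspondence problem consists of pairs $(P_\sigma,R_\sigma)$, $\sigma=1,\dots,7$, of words over $\{1,2\}$. A solution is a nonempty string $\sigma_1\cdots\sigma_m$ with $P_{\sigma_1}\cdots P_{\sigma_m}=R_{\sigma_1}\cdots R_{\sigma_m}$. With seven pairs, the existence of a solution is undecidable \citep{ms}. From an instance we shall compute a rational vector $b$ that is one-sided if and only if there is no solution. Clearing denominators then proves the theorem.

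We use the matrix encoding that goes back to \cite{paterson}. Let $|P|$ be the length of a word and $[P]$ its value in base 3. Put
\[
M_\sigma=\begin{pmatrix}3^{|P_\sigma|}&0&[P_\sigma]\\0&3^{|R_\sigma|}&[R_\sigma]\\0&0&1\end{pmatrix},\qquad
e=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad f_1(v)=v_1-v_2,\quad f_2(v)=v_3 .
\]
For $v=M_{\sigma_m}\cdots M_{\sigma_1}e$, the first two entries are the values of the two concatenated words. Thus
\begin{equation}\label{gap}
f_2(v)=1,\qquad f_1(v)=0\ \text{ for a solution},\qquad |f_1(v)|\ge1\ \text{ otherwise}.
\end{equation}
Let $\mu$ be the largest entry of the seven matrices, and set $\lambda=\eta/\mu$. Here $\eta\le1/6$ is a small positive rational absolute constant, fixed at the end of the proof. Then $\lambda\|M_\sigma\|\le1/2$ in operator norm. Below, $C$ and the constants in $O(\eta)$ are absolute and do not depend on $\eta$.

\emph{Step 1: a quadratic form on a labelled chain.} There are fifteen letters: the plain letters $1,\dots,7$, the barred letters $\bar1,\dots,\bar7$, and a marker $*$. Fix any sequence of letters $\omega=(\omega_j)_{j\in\Z}$. For real variables $(x_u)_{u\in\Z}$ put $z_u=x_u-x_{u+1}$, and call the pair $\{u,u+1\}$ gap $u$. Group the sites into \emph{cells} $\{3l,3l+1,3l+2\}$. Gaps inside a cell are \emph{passive}, and gaps between cells are \emph{active}. \emph{Block} $j$ consists of the active gaps $9j+2$, $9j+5$ and $9j+8$. Let $Z_j\in\R^3$ collect the values of $z$ on block $j$.

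Set $y_u=z_u$ on passive gaps. On block $j$, let the values of $y$ be the entries of
\begin{equation}\label{Y}
Y_j=\begin{cases}Z_j-\lambda M_\sigma Z_{j+1},&\omega_j=\sigma,\\ Z_j-\lambda x_{9j+9}M_\sigma e,&\omega_j=\bar\sigma,\\ Z_j,&\omega_j=*.\end{cases}
\end{equation}
Define
\[
F_j=\sum_I\Big[\Big(\sum_{u\in I}y_u\Big)^2-\Big(\sum_{u\in I}z_u\Big)^2\Big]
+\lambda\,1_{\{\omega_j=*\}}\big[2f_1(Z_{j+1})^2-f_2(Z_{j+1})^2\big].
\]
The sum runs over the sets $I$ of one, two or three consecutive gaps that contain a gap of block $j$. Each such set contains exactly one active gap. We call the last term the \emph{marker term}.

A Toeplitz matrix has a constant diagonal, so we remove the diagonal of $F_j$. Let $\nu_{j,u}$ be the coefficient of $x_u^2$ in $F_j$, let $u'$ and $u''$ be the other two sites in the cell of $u$, and put
\begin{equation}\label{Ej}
E_j=F_j-\sum_u\nu_{j,u}(x_u-x_{u'})(x_u-x_{u''}).
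\end{equation}
The subtracted \emph{correction terms} involve only differences across passive gaps. The form $E_j$ has zero diagonal and involves only $x_{9j},\dots,x_{9j+20}$. Its coefficients are rational, are $O(\eta)$, and up to translation depend only on $\omega_j$. For finitely supported $x$, let
\begin{equation}\label{chain}
\Psi^\omega(x)=\sum_u\sum_{k=1}^3(x_u-x_{u+k})^2+\sum_jE_j=\sum_{u,v}A_{uv}x_ux_v,
\end{equation}
with $A$ symmetric. Then $A_{uu}=6$, $A_{u,u+k}=-1_{\{k\le3\}}+O(\eta)$ for $1\le k\le20$, and $A_{u,u+k}=0$ for $k>20$.

\emph{Step 2: encoding the labels in segment lengths.} Define the \emph{type} of gap $u$ as
\[
t_u=(u\bmod27,\ \omega_{j-2},\omega_{j-1},\omega_j),\qquad j=\lfloor u/9\rfloor,
\]
and call its first entry the \emph{counter}. Only $E_{j-2}$, $E_{j-1}$ and $E_j$ can involve $x_u$, so $A_{u,u+k}$ is a function of $t_u$ and $k$. A \emph{path} is a string $t_u,\dots,t_{u+k-1}$ arising from some $\omega$ and $u$. A string of types is a path as soon as every two consecutive terms form one.

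Number the types by $\iota=1,\dots,J$, where $J=27\cdot15^3$. Give type $t$ the length $\ell(t)=L+21^{\iota(t)}$, and take $L_0=21^{J+1}$. For $k\le20$, a sum of $k$ lengths lies in $(kL,(k+1)L)$. It determines the multiset of the $k$ types, by expansion in base 21. Let $D_k$ be the set of total lengths of paths with $k$ terms. The counters of such a path form a proper arc of $\Z/27\Z$, so its total length determines its first type. We can therefore define
\[
b_0=6,\qquad b_h=A_{u,u+k}\quad\text{if }h=\ell(t_u)+\dots+\ell(t_{u+k-1})\in D_k,\ \ 1\le k\le20,
\]
and $b_h=0$ otherwise. This vector is computable from the instance, and $b_h=0$ for $h\ge21L$. If $d$ carries the values $x_u$ at points whose successive distances are $\ell(t_u)$, then $d\in\cD_L$ and $\Phi_b(d)=\Psi^\omega(x)$.

\emph{Step 3: a solution gives a negative value.} Let $\sigma_1\cdots\sigma_m$ be a solution. Take $(\omega_1,\dots,\omega_m)=(\sigma_m,\dots,\sigma_2,\bar\sigma_1)$, and let all other letters be $*$. Set $x_u=1$ for $u\ge9m+9$, and solve the equations $y_u=0$ from right to left. Then $x$ is constant on each of two half-lines, $Z_j=0$ for $j\notin\{1,\dots,m\}$, and
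\[
Z_1=\lambda^mM_{\sigma_m}\cdots M_{\sigma_1}e .
\]
The form \eqref{chain} consists of the squares $(\sum_{u\in I}y_u)^2$ over all sets $I$ of at most three consecutive gaps, the marker terms and the correction terms. At this $x$ all of these vanish except the marker term with $j=0$, which equals $-\lambda^{2m+1}$ by \eqref{gap}.

Multiply $x$ by a cutoff that equals one on $[-N,N]$ and decreases linearly to zero at $\pm2N$. For large $N$ this changes $O(N)$ terms. They lie where all letters are $*$, so each is a quadratic form in differences of size $O(1/N)$. The new value is $-\lambda^{2m+1}+O(1/N)$, which is negative for large $N$. Hence $b$ is not one-sided.

\emph{Step 4: the structure of an arbitrary configuration.} From now on assume that there is no solution. Let $d\in\cD_L$ have support $p_1<\dots<p_N$ and values $x_1,\dots,x_N$. Call two indices \emph{$k$-linked} if the distance between their points belongs to $D_k$. On each side of a support point, at most one support point lies at a distance in $(kL,(k+1)L)$. Hence the number $\deg i$ of $k$-links at $i$ with $k\le3$ is at most six. Put
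\[
\Phi^0=\sum_{k=1}^3\ \sum_{k\text{-links }\{i,l\}}(x_i-x_l)^2+\sum_i(6-\deg i)\,x_i^2 .
\]
The matrix of $\Phi_b(d)-\Phi^0$ has entries $O(\eta)$, and they vanish when $|i-l|>20$. Call $i$ \emph{defective} if $\deg i<6$. In particular, $1$ and $N$ are defective. Let $\delta(i)$ be the distance from $i$ to the nearest defective index.

A \emph{stretch} is a maximal interval of nondefective indices. A 1-link is shorter than $2L$ and so joins consecutive indices. Thus a nondefective index is 1-linked to both of its neighbours, and every gap in a stretch has a type. Suppose that $i,\dots,i+k$ lie in a stretch, with $k=2$ or $3$. Then $p_{i+k}-p_i\in(kL,(k+1)L)$, so the $k$-link to the right of $i$ must end at $i+k$. The $k$ types in between are therefore a permutation of a path.

The case $k=2$ shows that adjacent types form a path in one of the two orders, so the counter moves by $\pm1$. The case $k=3$ shows that it never reverses direction. Consequently the types along a stretch, read forwards or backwards, form a path. We identify each stretch with an interval of a labelled chain from Step 1. On the stretch, the matrix of $\Phi_b(d)$ agrees with $A$.

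Call block $j$ of that chain \emph{complete} if the sites $9j,\dots,9j+20$ all lie in the stretch. Let
\[
\widetilde\Phi=\Phi^0+\sum_{\text{complete blocks}}E_j,\qquad \Sigma=\sum_i4^{-\delta(i)}x_i^2,
\]
where the first sum covers all stretches. If $\delta(i)>20$, then $i-20,\dots,i+20$ lie in one stretch, and every $E_j$ that involves $x_i$ belongs to a complete block. Row $i$ of the matrix of $\Phi_b(d)-\widetilde\Phi$ then vanishes. This matrix is symmetric, has entries $O(\eta)$ and vanishes for $|i-l|>20$. Hence
\begin{equation}\label{err}
|\Phi_b(d)-\widetilde\Phi|\le C\eta\sum_{\delta(i)\le20}x_i^2\le C\eta\,\Sigma .
\end{equation}

\emph{Step 5: a lower bound for $\widetilde\Phi$.} On complete blocks define $y$ by \eqref{Y}. On every other 1-link let $y=z$ be the difference of the two end values, oriented as in the chain when the link lies inside a stretch. Put
\[
\mathcal E=\sum_{1\text{-links}}y^2+\sum_{i\text{ defective}}x_i^2 .
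\]
Adding the first part of $F_j$ to $\Phi^0$ replaces certain squares $(\sum_Iz_u)^2$ by $(\sum_Iy_u)^2$, and different blocks replace different squares. After these replacements, discard the squares of the 2-links and 3-links. What remains is at least $\mathcal E$. The correction terms in \eqref{Ej} involve only passive gaps, where $z=y$, and each cell occurs in at most three forms $E_j$. Their total is thus at most $C\eta\mathcal E$ in absolute value.

Consider now a complete block $j$ with $\omega_j=*$. Let $j+m$ be the first later block that is incomplete or does not carry a plain letter. Its gaps lie in the stretch, because block $j+m-1$ is complete. We have $Z_{j+m}=Y_{j+m}$ unless this block is complete and barred. Iterating \eqref{Y} gives
\[
Z_{j+1}=U+V,\qquad \|U\|\le\sum_{i=1}^m2^{1-i}\|Y_{j+i}\|,
\]
where $V$ is zero or a multiple of a vector $M_{\sigma_m}\cdots M_{\sigma_1}e$. There is no solution, so \eqref{gap} gives $|f_2(V)|\le|f_1(V)|$. Therefore
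\[
|f_2(Z_{j+1})|\le|f_1(Z_{j+1})|+|f_1(U)|+|f_2(U)|\le|f_1(Z_{j+1})|+\sqrt3\,\|U\|,
\]
and, by the Cauchy--Schwarz inequality,
\[
2f_1(Z_{j+1})^2-f_2(Z_{j+1})^2\ge-6\|U\|^2\ge-8\sum_{i=1}^m\|Y_{j+i}\|^2 .
\]
The sets of blocks $\{j+1,\dots,j+m\}$ of distinct markers are disjoint. The marker terms therefore total at least $-8\lambda\mathcal E$. Since $\lambda\le\eta$,
\begin{equation}\label{main}
\widetilde\Phi\ge(1-C\eta)\,\mathcal E .
\end{equation}

\emph{Step 6: absorbing the error near defects.} For each nondefective $i$, choose a neighbour $i'$ with $\delta(i')=\delta(i)-1$. The pair is a 1-link, and we denote its value of $y$ by $y_{ii'}$. Then
\[
x_i^2\le\tfrac32x_{i'}^2+3(x_i-x_{i'})^2\le\tfrac32x_{i'}^2+6y_{ii'}^2+C\eta^2\sum_{|l-i|\le20}x_l^2,
\]
where the second inequality uses \eqref{Y}. Multiply by $4^{-\delta(i)}$ and sum over the nondefective $i$. Each index serves as $i'$ at most twice, each link is used at most once, and $|\delta(i)-\delta(l)|\le|i-l|$. Adding the terms of the defective indices gives
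\[
\Sigma\le\tfrac34\Sigma+6\mathcal E+C\eta^2\Sigma .
\]
Hence $\Sigma\le48\mathcal E$ once $C\eta^2\le1/8$. Together with \eqref{err} and \eqref{main}, this yields $\Phi_b(d)\ge(1-C\eta)\mathcal E\ge0$ for a sufficiently small absolute $\eta$. By Proposition~\ref{prop1}, $b$ is one-sided. \hfill$\Box$

\subsection*{Appendix C}

{\bf Proof of Proposition~\ref{prop2}}: Proposition~\ref{prop1} gives $\cC^N\subset\cC_{L,K}$. The cone $\cC^N$ is closed, since it is generated by a compact set on which $c_0=1$. For $d\in\cD_L$, let $d^{[s]}$ be its restriction to $\{s+1,\dots,s+N\}$. A pair at distance $h$ lies in $N-h$ of these windows, so
\[
N^{-1}\sum_{s\in\Z}c_h(d^{[s]})=(1-h/N)\,c_h(d).
\]
Taking closures gives $\cC_{L,K}\subset\widetilde\cC^N$.

Let $c$ be the projection of $v$ onto the closed convex cone $\widetilde\cC^N$, so that $\|c\|\le\|v\|$. The vector with entries $c'_h=(1-h/N)c_h$ lies in $\cC_{L,K}$, and $|c'_h|\le c_0$ by \eqref{window}. Thus $|c_h-c'_h|=h|c'_h|/(N-h)\le K\|v\|/(N-K)$ for $1\le h\le K$, which gives the bound. \hfill$\Box$

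{\bf Proof of Theorem~\ref{thm5}}: Write $d_i=\theta_{i+1}-\theta_i$, $W=W(\btheta)$ and $\Gamma_h=\sum_{i=1}^n\eps_i\eps_{i+h}$. Since $G_1(\btheta)=0$, expanding the products gives
\begin{align*}
n\hat c_0-G_0(\btheta)&=2\Gamma_1-2\Gamma_2+2\sum_i(d_{i-2}-d_{i+1})\eps_i,\\
n\hat c_h-G_h(\btheta)&=2\Gamma_h-\Gamma_{h-1}-\Gamma_{h+1}+\sum_i(d_{i+h-1}+d_{i-h-1}-d_{i+h}-d_{i-h})\eps_i
\end{align*}
for $2\le h\le K$. In each line, the coefficients of the linear term have sum of squares at most $16W$.

Part (i). For $n>2K+2$, the variables $\Gamma_1,\dots,\Gamma_{K+1}$ have mean zero and variance $n\gamma_0^2$. They are uncorrelated with each other and with every $\eps_i$. With $v_n=2\gamma_0+W/n$, it follows that
\[
n\,\E\,\dist(\hat c,\cC_{L,K})^2\le n\,\E\|\hat c-n^{-1}G(\btheta)\|^2\le K(8\gamma_0^2+16\gamma_0W/n)\le4Kv_n^2 .
\]
Next, $T_1(\bX)=W+T_1(\beps)+2\sum_i(d_{i-1}-d_i)\eps_i$. Here $T_1(\beps)/n\to2\gamma_0$ in probability, and the last term has variance at most $16\gamma_0W\le2nv_n^2$. Hence $T_1(\bX)/(nv_n)\to1$ in probability, uniformly over $\Theta_L$. Markov's inequality gives (i).

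Part (ii). Now $W=O(n)$, and each linear term has variance at most $16W\sum_{h\in\Z}|\gamma_h|=O(n)$. The ergodic theorem gives $\Gamma_h/n\to\gamma_h$ in probability, the terms that wrap around being $O_P(1)$. Hence $\hat c\to c^\theta+g$ and $T_1/n\to c_0^\theta+2(\gamma_0-\gamma_1)>0$ in probability. Since the cone is closed, $S_n\to\infty$ in probability when $c^\theta+g$ lies outside it.

By Proposition~\ref{prop2}, using $\widetilde\cC^{N_n}$ can only decrease $S_n$, and under (ii) it changes the distance by $o_P(1)$. Both conclusions therefore persist.

Part (iii). A convex set and its closure have the same relative interior, so $c=c(d)$ for some $d\in\cD_L$. Let $\vartheta\in\R^N$ be the mean vector built from $d$ in the proof of Proposition~\ref{prop1}. It begins and ends with more than $K+L$ zeros, and $G(\vartheta)=2c$. Divide $\Z$ into slots of length $N$. Fill the slots independently, using each of $\pm\sqrt{N/\kappa}\,\vartheta$ with probability $\kappa/4$ and zeros otherwise. Then shift the whole sequence by an independent uniform element of $\{1,\dots,N\}$.

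The resulting process $\xi$ is bounded, strictly stationary and ergodic. It has mean zero and finitely many nonzero autocovariances, and
\[
\E(\xi_1-\xi_0)(\xi_{h+1}-\xi_h)=c_h,\qquad0\le h\le K .
\]
Let $\eps$ be the sum of $\xi$ and an independent IID $N(0,1)$ sequence. This noise satisfies the conditions of (ii). Since $c_1=0$, it has $g=c\ne0$, so it is serially correlated. With probability at least $1-\kappa$, the slots containing $1$ and $n$ are both empty, and then $(\xi_1,\dots,\xi_n)\in\Theta_L$. Conditionally on any such $\xi$ the data follow the null hypothesis. A test of level $\alpha$ therefore rejects with probability at most $\alpha+\kappa$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Bausch et~al.(2020)]{bausch}
Bausch, J., Cubitt, T.~S., Lucia, A. and P\'erez-Garc\'ia, D. (2020). Undecidability of the spectral gap in one dimension. \emph{Physical Review X} 10, 031038.

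\bibitem[Blondel and Tsitsiklis(2000)]{blondel}
Blondel, V.~D. and Tsitsiklis, J.~N. (2000). The boundedness of all products of a pair of matrices is undecidable. \emph{Systems \& Control Letters} 41, 135--140.

\bibitem[Bochnak et~al.(1998)]{bcr}
Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Box and Pierce(1970)]{box}
Box, G.~E.~P. and Pierce, D.~A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{Journal of the American Statistical Association} 65, 1509--1526.

\bibitem[Chan(2022)]{chan}
Chan, K.~W. (2022). Optimal difference-based variance estimators in time series: a general framework. \emph{Annals of Statistics} 50, 1376--1400.

\bibitem[Hao et~al.(2023)]{hao}
Hao, N., Niu, Y.~S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. \emph{Electronic Journal of Statistics} 17. arXiv:2108.09431.

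\bibitem[Kuna et~al.(2011)]{kuna}
Kuna, T., Lebowitz, J.~L. and Speer, E.~R. (2011). Necessary and sufficient conditions for realizability of point processes. \emph{Annals of Applied Probability} 21, 1253--1281.

\bibitem[Lan et~al.(2020)]{lan}
Lan, T.-Y., Bendory, T., Boumal, N. and Singer, A. (2020). Multi-target detection with an arbitrary spacing distribution. \emph{IEEE Transactions on Signal Processing} 68. arXiv:1905.03176.

\bibitem[Liu et~al.(2025)]{liu}
Liu, Z., Hao, N., Niu, Y.~S., Xiao, H. and Ding, H. (2025). Autocorrelation test under frequent mean shifts. arXiv:2510.21047.

\bibitem[Matiyasevich and S\'enizergues(2005)]{ms}
Matiyasevich, Y. and S\'enizergues, G. (2005). Decision problems for semi-Thue systems with a few rules. \emph{Theoretical Computer Science} 330, 145--169.

\bibitem[Paterson(1970)]{paterson}
Paterson, M.~S. (1970). Unsolvability in $3\times3$ matrices. \emph{Studies in Applied Mathematics} 49, 105--107.

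\bibitem[Tecuapetla-G\'omez and Munk(2017)]{tm}
Tecuapetla-G\'omez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. \emph{Scandinavian Journal of Statistics} 44, 346--368.

\bibitem[Wang and Navascu\'es(2018)]{wang}
Wang, Z. and Navascu\'es, M. (2018). Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. \emph{Proceedings of the Royal Society A} 474. arXiv:1703.05640.

\end{thebibliography}

\end{document}
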